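\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\w}{\bs{w}}
\newcommand{\x}{\bs{x}}
\newcommand{\m}{\bs{m}}
\newcommand{\bxi}{\bs{\xi}}

\begin{document}
\title{Server Free Federated Learning under Heavy-Tailed Interference with Memory: Algorithm, Analysis, and Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Chen, and Quek showed that a wireless network can train a strongly convex model with only matched filters at the access point. Under interference of tail index $\alpha$, they bound the $\alpha$-th moment of the error after $K$ rounds by $\mathcal O(K^{-(\alpha-1)})$. Their argument needs $\alpha>1$ and interference that is centered given the past. By changing only the processing at the user equipments (UEs), we raise the exponent from $\alpha-1$ to $\alpha/2$ for every $\alpha\in(0,2)$, while allowing the interference to be skewed and arbitrarily dependent over time and across waveforms. No scheme has a better exponent. More precisely, for $N$ UEs and interference with $\alpha$-stable tails, the minimax $\alpha$-th moment is of order $K^{-\alpha/2}\log\min\{N,K\}$. We determine the minimax order of all moments up to the second, and show that $L$ independently interfered sub-bands make the exponent of the channel term exactly $\alpha L/2$. The upper bounds follow from one guarantee that holds for every individual interference sequence and depends on it only through an empirical quantile.
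\end{abstract}

\section{Introduction}
\subsection{Motivation}
In the server free wireless federated learning (SFWFL) system of Yang, Chen, and Quek \cite{YCQ}, $N$ user equipments (UEs) transmit analog signals at the same time. The access point (AP) filters their superposition and broadcasts the result, and the UEs do all of the computing. Suppose that the losses are smooth and strongly convex, that the Hessian is $\alpha$-positive definite, and that the interference satisfies $\E\|\bxi_k\|_\alpha^\alpha\le C_\xi$. Then Theorem~1 of \cite{YCQ} states that
\begin{equation}\label{eq:old}
\E\|\w_K-\w^*\|_\alpha^\alpha=\mathcal O\big(K^{-(\alpha-1)}\big).
\end{equation}
Its Theorem~2 gives the same order under a latency of $D$ rounds, with a constant that grows as $(1+D)^\alpha$.

The proof of \eqref{eq:old} treats the interference as a martingale difference sequence. Real interference has memory, because the same interferers stay nearby and active for many rounds \cite{YP,GH}. Memory can defeat the algorithm. If $\bxi_k=\bxi_1$ for all $k$ and $f_n(\w)=\frac\mu2\|\w\|^2$, then with one exact local step and no fading, the iterates tend to $-\bxi_1/\mu$ rather than to $\w^*=\bs 0$. Hence we ask:

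\smallskip\noindent\textbf{Question-1:} \textit{Can server free training converge, and faster than \eqref{eq:old}, when only the marginal tails of the interference are controlled?}\smallskip

The rate \eqref{eq:old} is often read as the cost of heavy tails \cite{YCQP,AFH}. On the other hand, for independent symmetric noise, nonlinear methods remove the tail index from the exponent \cite{Puchkin,Armacki}. Neither fact tells us what the channel itself forces.

\smallskip\noindent\textbf{Question-2:} \textit{How does the error of the best possible scheme depend on the tail index?}

\subsection{Main Contributions}
We answer both questions for the channel and AP of \cite{YCQ}, under a peak power limit. The UEs share a random seed and run a new algorithm.
\begin{itemize}
\item We bound the mean square error for \textit{every fixed interference sequence}, in terms of one quantile of its magnitudes (Theorem~\ref{thm:path}). The algorithm knows neither the size of the interference, nor $\alpha$, nor $K$.
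\item Under the moment condition of \cite{YCQ}, we improve \eqref{eq:old} to $\mathcal O(K^{-\alpha/2})$ and show that this exponent is optimal (Corollary~\ref{cor:moment}). The interference need not be centered, symmetric, or independent across rounds. The range $\alpha\le1$ is included, $\alpha$-positive definiteness is not assumed, and latency adds only an exponentially small term.
\item For interference with $\alpha$-stable tails and arbitrary memory, we find the minimax $p$-th moment of the error for every $p\in(0,2]$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The converse covers all encoders and all uses of the feedback. The bounds match in the number of rounds, the number of UEs, the dimension, and the interference-to-signal ratio, including the logarithmic factor.
\end{itemize}

\subsection{Outline}
Section~II reviews earlier work and Section~III gives the model. Section~IV describes and analyzes the algorithm. Section~V derives the minimax rates, and Section~VI concludes. The longer proofs are in the Appendix.

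Vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\w\|_\alpha^\alpha=\sum_j|w_j|^\alpha$. For a random vector $X$, we write $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The Euclidean projections onto a set $\mathcal W$ and onto the centered ball of radius $a$ are $\Pi_{\mathcal W}$ and $\Pi_a$. The positive constants $c$ and $C$ may change from line to line.

\section{Related Works}
\subsubsection{Learning under heavy tails}
For analog gradient descent, the rate \eqref{eq:old} was obtained in \cite{YCQP}. The notion of $\alpha$-positive definiteness is from \cite{Wang}. Fatkhullin, H\"ubler, and Lan \cite{FHL} prove the same rate for projected stochastic gradient descent without that condition. For symmetric noise drawn afresh at each step, Puchkin \textit{et al.} \cite{Puchkin} and Armacki \textit{et al.} \cite{Armacki} obtain squared errors of order close to $1/K$. In the federated setting, clipping is studied in \cite{Li} and variance reduction in \cite{ZL}. Anantharam and Borkar \cite{AB} analyze stochastic approximation under particular long-range dependent and stable noise models. We allow every joint law with the given marginal tails. When the rounds happen to be independent, our mean square error is $\mathcal O(1/K)$, and the part of it due to the channel is exponentially small (Corollary~\ref{cor:indep}).

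\subsubsection{Coding with feedback}
Several of our tools are borrowed. Scrambling with a shared seed is classical for arbitrarily varying channels \cite{HN}. Rateless transmission with randomly placed training slots was developed for individual noise sequences in \cite{SF,ESSG}. Our receiver is an M-estimator \cite{Huber}. Refining an estimate through feedback goes back to \cite{SK}, with a modulo version in \cite{BS}, and the use of algebraic structure to compute sums over a multiple-access channel goes back to \cite{NG}. Zooming a quantizer in and out is due to \cite{BL}. Closest to our fine epochs is the work of Bonawitz \textit{et al.} \cite{Bonawitz}, who wrap randomly rotated updates and tune the range from sine and cosine statistics of their sum. The Gaussian identity that we use for this purpose underlies random Fourier features \cite{RR}.

\subsubsection{Fundamental limits}
Information-theoretic lower bounds for convex optimization over memoryless Gaussian channels appear in \cite{JMT,Jha}. Our converse uses the volume form of Fano's inequality \cite{DW}, with a prior that is hard at all interference levels simultaneously.

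\section{System Model}
There are $N\ge2$ UEs, and UE $n$ holds a loss $f_n:\R^d\to\R$. They seek the minimizer $\w^*$ of $f=\frac1N\sum_nf_n$, starting from a common point $\w_0$. In round $k$, each UE may compute up to $M$ stochastic gradients. It also modulates a vector $\x_{n,k}\in[-A,A]^d$ onto $d$ orthonormal waveforms. The matched filters output
\begin{equation}\label{eq:channel}
\bs y_k=\frac1N\sum_{n=1}^Nh_{n,k}\x_{n,k}+\bxi_k .
\end{equation}
As in \cite{YCQ}, the fading coefficients $h_{n,k}$ are unknown and i.i.d., with mean $1$ and variance $\sigma^2$, and the broadcast is error free. All UEs know $\bs y_k$ at the end of round $k+D$, where $D\ge0$.

The UEs share a random seed. The seed, the fading, the data sampling, and the process $(\bxi_k)_{k\ge1}$ are mutually independent. \textit{No independence is assumed within the process $(\bxi_k)$.}

A \textit{scheme} is any rule by which each UE chooses its gradient queries, its transmissions, and its model. The rule may use the UE's own gradients, the broadcasts received so far, the seed, and private randomness. The model of UE $n$ after $K$ rounds is $\hat\w^n_K$. In our algorithm all UEs hold the same model, denoted by $\hat\w_K$.

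\section{Server Free Federated Model Training: Rateless Version}
\subsection{Design}
The algorithm has a parameter $q\in(0,1/2]$, which is the fraction of channel uses that it relies on. It also uses the constants $\mu,\lambda,G,\nu$ of Assumptions~\ref{as:f} and~\ref{as:g} below. Set
\begin{gather*}
\kappa=\lambda/\mu,\qquad \Gamma=3\kappa G,\qquad \rho=1-\frac1{2\kappa},\qquad s_t=\Gamma\rho^t,\qquad t_1=\min\{t:\rho^t\le1/N\},\\
\delta=10^{-5},\qquad J=\lceil2\log_2(28\kappa)\rceil,\qquad \mathcal W=\{\w:\|\w-\w_0\|\le G/\mu\}.
\end{gather*}
Training proceeds in epochs $t=0,1,\dots$, as summarized in Algorithm~\ref{alg}. From now on, $\w_t$ denotes the model at the start of epoch $t$.

\subsubsection{Global Communication}
All communication uses a procedure $\textsc{Agg}(\varepsilon)$, where $\delta/N\le\varepsilon\le1$. Each UE enters with a vector $\x_n\in[-A,A]^d$, and all leave with an estimate $\hat\x$ of $\bar\x=\frac1N\sum_n\x_n$. Let
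\[
\phi_k(b)=\frac1d\,\#\{j:|\xi_{k,j}|\le b\},\qquad b_R=\frac{q\varepsilon A\sqrt R}{960},
\]
and let $R_0$ be the least integer with $b_{R_0}\ge240(1+\sigma^2)A/(q\delta)$.

For every round $k$, the seed provides a fair bit $\chi_k$ and a matrix $\bs P_k$, which is a uniformly random cyclic shift multiplied by a fair sign. All these draws are independent. Number the rounds of the current call by $i=1,2,\dots$. If $\chi_i=1$, the UEs stay silent and thereby observe $\bxi_i$. If $\chi_i=0$, UE $n$ sends $\bs P_i\x_n$, and everyone forms $\bs Y_i=\bs P_i^{\mathsf T}\bs y_i$. The call stops at
\begin{equation}\label{eq:stop}
R^*=\min\Big\{R\ge R_0:\ \sum_{i\le R}\chi_i\phi_i(b_R)\ge\frac{qR}4\Big\}.
\end{equation}
The UEs learn this $D$ rounds later and discard those last $D$ rounds. The entry $\hat x_j$ is the root $z$ of
\begin{equation}\label{eq:root}
\sum_{i\le R^*:\,\chi_i=0}\tanh\Big(\frac{Y_{i,j}-z}{b_{R^*}}\Big)=0,
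\end{equation}
clipped to $[-A,A]$. It is $0$ if the sum is empty. Thus strong interference makes a call longer, while the accuracy is set by $\varepsilon$.

\subsubsection{Coarse Epochs ($t<t_1$)}
We use Kashin's representation \cite{LV}: there is an absolute constant $C_0$ and, for every $d$, a $d\times2d$ matrix $\bs V$ with orthonormal rows, such that every $\bs v\in\R^d$ equals $\bs V\bs c$ for some $\bs c$ with $\|\bs c\|_\infty\le C_0\|\bs v\|/\sqrt d$.

UE $n$ draws $B=\lceil\rho^{-2t}\rceil$ stochastic gradients $\bs g_1,\dots,\bs g_B$ at $\w_t$ and forms
\[
\bs v_n=\Pi_\Gamma\Big(\frac1B\sum_{i=1}^B\Pi_{\Gamma\sqrt B}(\bs g_i)\Big).
\]
Let $\bs c_n$ be its Kashin coefficients. The two halves of $A\sqrt d\,\bs c_n/(C_0\Gamma)$ are sent by two calls of $\textsc{Agg}(\rho^t)$. Undoing the scaling and multiplying by $\bs V$ gives the gradient estimate $\m_t$.

\subsubsection{Fine Epochs ($t\ge t_1$)}
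The UEs keep a common gradient estimate $\m$ and a scale $r$, initially $\bs 0$ and $s_{t_1}$. Each epoch has $J$ frames. In a frame, UE $n$ averages $1+\lfloor\nu^2/(N\delta^2s_t^2)\rfloor$ fresh stochastic gradients at $\w_t$ into $\bs v_n$. The seed provides $F=d/\delta^2$ fresh standard Gaussian vectors $\bs u_j\in\R^d$. UE $n$ computes the phases $\psi_{n,j}\in[-\pi,\pi)$ given by
\begin{equation}\label{eq:fold}
\psi_{n,j}\equiv\frac{\langle\bs u_j,\bs v_n-\m\rangle}{Nr}\pmod{2\pi}.
\end{equation}
The numbers $A\psi_{n,j}/\pi$ are sent by $\delta^{-2}$ calls of $\textsc{Agg}(\delta/N)$. Multiplying the outputs by $\pi N/A$ gives estimates $z_j$ of $\sum_n\psi_{n,j}$. With $\bs S=\frac1F\sum_j\bs u_j\sin z_j$ and $Q=\frac1F\sum_j\cos z_j$, the frame ends with the update
\begin{equation}\label{eq:zoom}
(\m,r)\leftarrow\begin{cases}\big(\m+r\,\Pi_2(\bs S/Q),\ r/2+s_t\big),&Q\ge1/2,\\ \big(\m,\ 2r+s_t\big),&Q<1/2.\end{cases}
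\end{equation}

\begin{algorithm}[t]
\caption{Rateless SFWFL}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} model $\w_0$ and $(\m,r)=(\bs 0,s_{t_1})$.
\FOR{$t=0,1,2,\dots$}
\IF{$t<t_1$}
\STATE Obtain $\m_t$ from a coarse epoch.
\ELSE
\STATE Run $J$ frames \eqref{eq:fold}--\eqref{eq:zoom}. Set $\m_t=\m$ and $r\leftarrow r+\|\m_t\|$.
\ENDIF
\STATE Set $\w_{t+1}=\Pi_{\mathcal W}(\w_t-\m_t/\lambda)$.
\ENDFOR
\STATE \textbf{Output after round $K$:} $\hat\w_K=\w_T$, where $T$ is the number of completed epochs.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\subsubsection{Preliminary Assumptions}
The following two conditions are in force throughout.
\begin{assumption}\label{as:f}
\textit{Each $f_n$ is $\mu$-strongly convex and $\lambda$-smooth.}
\end{assumption}
\begin{assumption}\label{as:g}
\textit{For all $n$, $\|\nabla f_n(\w_0)\|\le G$. On $\mathcal W$, the stochastic gradients are sampled independently, are unbiased, and have variance at most $\nu^2$, where $0\le\nu\le G$.}
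\end{assumption}

Assumption~\ref{as:g} holds whenever the second moment bound $G^2$ of \cite{YCQ} holds on $\mathcal W$. The two assumptions imply that $\w^*\in\mathcal W$, so that $\|\hat\w_K-\w^*\|\le2G/\mu$ always. They also imply that stochastic gradients on $\mathcal W$ have second moment at most $(1+\kappa)^2G^2+\nu^2\le\Gamma^2$.

\begin{definition}
\textit{The interference level $\ell_K$ is the empirical $q$-quantile of the magnitudes in the first $K$ rounds:}
\[
\ell_K=\min\Big\{b\ge0:\sum_{k\le K}\phi_k(b)\ge qK\Big\}.
\]
\textit{We write $\Lambda_K=1+\ell_K^2/A^2$.}
\end{definition}

\subsubsection{Convergence Rate of Rateless SFWFL}
Fix $K$ and a deterministic interference sequence. Since $\hat\w_K$ does not depend on later rounds, we set $\bxi_k=\bs 0$ for $k>K$ in the analysis. By the law of large numbers, every call then stops almost surely. In this subsection, $c$ and $C$ depend only on $\kappa$, $\sigma$, and $q$.

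Call $\chi_k\phi_k(\ell_K)\in[0,1]$ the \textit{credit} of round $k$. The first lemma bounds the error of a call and the credit that it uses up.

\begin{lemma}\label{lem:agg}
\textit{Consider a call of $\textsc{Agg}(\varepsilon)$.}

\textit{(a) Conditionally on everything before the call, $\E|\hat x_j-\bar x_j|^4\le(\varepsilon A)^4$ for every $j$.}

\textit{(b) For every $R'\le R^*+D$, the first $R'$ rounds of the call have total credit at most $qR'/4+C\Lambda_K/\varepsilon^2+D$.}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:agg}.\end{IEEEproof}

The second lemma shows that the progress per epoch does not depend on the interference.

\begin{lemma}\label{lem:epoch}
\textit{For all $t\ge0$, $\E\|\w_t-\w^*\|^2\le C(G/\mu)^2\rho^{2t}$.}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:epoch}.\end{IEEEproof}

\begin{theorem}\label{thm:path}
\textit{For every deterministic sequence $(\bxi_k)$ and every $K\ge1$, Algorithm~\ref{alg} satisfies}
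\begin{equation}\label{eq:path}
\E\|\hat\w_K-\w^*\|^2\le\frac{C\nu^2}{\mu^2NMK}+\frac{CG^2}{\mu^2}\left[\frac{\Lambda_K}K\exp\Big(-\frac{cK}{N^2\Lambda_K}\Big)+\exp\Big(-\frac{cK}{1+D}\Big)\right],
\end{equation}
\textit{where $c$ and $C$ depend only on $\kappa$, $\sigma$, and $q$. For random interference, \eqref{eq:path} holds conditionally on $(\bxi_k)$.}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:path}.\end{IEEEproof}

\begin{remark}
\textit{With $q=1/2$, only the median magnitude matters. The larger half of the entries may have any size and may occur in any pattern, including long bursts and permanently jammed waveforms.}
\end{remark}

\begin{remark}
\textit{Randomization is necessary. Take $\sigma=\nu=0$ and a deterministic scheme. Let $\bxi_k$ be minus the average of the vectors that the UEs send when all earlier broadcasts are zero. This fixed sequence has entries of magnitude at most $A$, and it makes every broadcast zero.}
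\end{remark}

\section{Server Free Federated Model Training: Minimax Rates}
\subsection{Achievability}
An $\alpha$-stable variable with $\alpha<2$ has an infinite $\alpha$-th moment, so it does not satisfy the moment condition of \cite{YCQ}. The following class covers both stable interference and interference with that moment.

\begin{definition}
\textit{Let $L$ divide $d$. A process $(\bxi_k)$ belongs to $\mathcal I(\alpha,\tau,L)$ if}
\begin{equation}\label{eq:tail}
\Prob(|\xi_{k,j}|>u)\le(\tau/u)^\alpha\qquad\textit{for all }k,j\textit{ and }u>0,
\end{equation}
\textit{and the $d$ coordinates split into $L$ sub-bands of equal size whose processes are mutually independent.}
\end{definition}

For $L=1$, only \eqref{eq:tail} is required. For $L=d$, the entries are independent across waveforms but may have any memory. Given $p\in(0,2]$ and $K\ge\tau^2/A^2$, put
\[
\beta=\alpha L,\qquad \gamma=\frac{\tau}{A\sqrt K},\qquad N_K=\min\{N,1/\gamma\},\qquad
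H=\begin{cases}1,&p>\beta,\\ 1+\log N_K,&p=\beta,\\ N_K^{\beta-p},&p<\beta,\end{cases}
\]
and define
\begin{equation}\label{eq:U}
U_p(K)=\Big(\frac{\nu}{\mu\sqrt{NMK}}\Big)^p+\Big(\frac G\mu\Big)^p\Big(\frac{\tau}{A\sqrt K}\Big)^{\alpha L}H .
\end{equation}
In this section and its proofs, $c$ and $C$ depend only on $\alpha,p,L,\kappa,\sigma$ unless stated otherwise.

\begin{theorem}\label{thm:upper}
\textit{Let $\alpha\in(0,2]$. For all interference in $\mathcal I(\alpha,\tau,L)$, Algorithm~\ref{alg} with $q=1/(2L)$ satisfies}
\begin{equation}\label{eq:upper}
\E\|\hat\w_K-\w^*\|^p\le C\,U_p(K)+C\Big(\frac G\mu\Big)^p\Big[K^{-p/2}e^{-cK/N^2}+e^{-cK/(1+D)}\Big].
\end{equation}
\textit{If $\tau\ge A$, the right side is at most $C'U_p(K)$, where $C'$ also depends on $D$.}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:upper}.\end{IEEEproof}

\subsection{Converse}
Fix any fading law with mean $1$ and variance $\sigma^2$. The minimax error is
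\[
\mathcal E_p(K)=\inf_{\text{schemes}}\ \sup\ \max_n\ \E\|\hat\w_K^n-\w^*\|^p .
\]
The supremum runs over all losses and stochastic gradients that obey Assumptions~\ref{as:f} and~\ref{as:g}, and over all interference in $\mathcal I(\alpha,\tau,L)$. The losses are chosen before the interference is drawn. We therefore need a single prior that is hard at every interference level.

\begin{lemma}\label{lem:prior}
\textit{There is a prior on admissible quadratic losses, with exact gradients, that has the following property. Let $x\in[\frac1{8N},\frac14]$. Suppose the $\xi_{k,j}$ are independent centered Gaussians with standard deviations at least $8xA\sqrt{K(1+\sigma^2)}$. Then every scheme satisfies}
\[
\Prob\Big(\|\hat\w^N_K-\w^*\|>\frac{xG}{8\mu}\Big)\ge\frac13 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:prior}.\end{IEEEproof}

\begin{theorem}\label{thm:lower}
\textit{Let $\alpha\in(0,2)$, $p\in(0,2]$, and $K\ge\tau^2/A^2$. Then}
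\[
\mathcal E_p(K)\ge c\,U_p(K).
\]
\textit{This holds even if the interference is restricted to one stationary process with symmetric $\alpha$-stable entries, whose law is known to the scheme.}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:lower}.\end{IEEEproof}

\begin{remark}
\textit{Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\mathcal E_p(K)=\Theta(U_p(K))$. If $\tau\ge A$, this holds for all $K\ge\tau^2/A^2$, uniformly in $d$, $N$, $M$, $\nu$, and $\tau/A$. If $\tau<A$, it holds for all sufficiently large $K$.}
\end{remark}

\begin{remark}
\textit{Take $L=1$ and a fixed $\tau/A\ge1$. The minimax mean square error is of order $K^{-\alpha/2}$, and the minimax $\alpha$-th moment is of order $K^{-\alpha/2}\log\min\{N,K\}$ for $K\ge2$. So when the interference has memory, a heavier tail slows down every scheme. The exponent is $\alpha/2$, however, and nothing changes at $\alpha=1$.}
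\end{remark}

\begin{remark}
\textit{Each independent sub-band adds exactly $\alpha/2$ to the exponent of the channel term. For fixed $N$ and $\nu>0$, that term is asymptotically negligible beside the sampling term if and only if $\alpha L>p$.}
\end{remark}

\subsection{Special Cases}
We first return to the metric and the moment condition of \eqref{eq:old}. The choice $A=MG/\sqrt d$ gives $\|\x_{n,k}\|\le MG$ in every round. This is the bound on the root mean square norm of the vectors sent in \cite{YCQ}.

\begin{corollary}\label{cor:moment}
\textit{Let $\alpha\in(0,2]$, $A=MG/\sqrt d$, and $q=1/2$. If $\E\|\bxi_k\|_\alpha^\alpha\le C_\xi$ for all $k$, then for all $K\ge1$,}
\[
\E\|\hat\w_K-\w^*\|_\alpha^\alpha\le\frac C{\mu^\alpha}\Big(\frac{C_\xi}{M^\alpha}+d^{1-\frac\alpha2}G^\alpha\Big)\frac1{K^{\alpha/2}}+Cd^{1-\frac\alpha2}\Big(\frac G\mu\Big)^\alpha e^{-cK/(1+D)} .
\]
\textit{For $C_\xi>0$, no scheme has worst-case error $o(K^{-\alpha/2})$ under this condition, even if $(\bxi_k)$ is a martingale difference sequence.}
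\end{corollary}
\begin{IEEEproof}
At least half of the $Kd$ magnitudes are at least $\ell_K$. Hence $\E\ell_K^\alpha\le2C_\xi/d$ and $\E\Lambda_K^{\alpha/2}\le1+2C_\xi/(dA^\alpha)$. Bound the first exponential in \eqref{eq:path} by $1$, and apply Jensen's inequality conditionally on $(\bxi_k)$. The upper bound then follows from $\nu\le G$ and $\|\cdot\|_\alpha^\alpha\le d^{1-\alpha/2}\|\cdot\|^\alpha$.

For the converse, put $v=A\sqrt{K(1+\sigma^2)}$. With probability $\pi_K=\min\{1,C_\xi/(dv^\alpha)\}$, let all entries be i.i.d.\ $\mathcal N(0,v^2)$. Otherwise let them all be zero. This is a martingale difference sequence that satisfies the moment condition. Lemma~\ref{lem:prior} with $x=1/8$ and the inequality $\|\cdot\|_\alpha\ge\|\cdot\|$ give a worst-case error of at least $\frac13\pi_K(G/(64\mu))^\alpha$.
\end{IEEEproof}

The same algorithm is faster on more benign interference, with no retuning.

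\begin{corollary}\label{cor:indep}
\textit{Let $q=1/2$.}

\textit{(a) If the $\bxi_k$ are independent across rounds and satisfy \eqref{eq:tail}, then \eqref{eq:path} holds unconditionally, with $\Lambda_K$ replaced by $1+16^{1/\alpha}\tau^2/A^2$.}

\textit{(b) If $(\bxi_k)$ is any stationary process and $\nu=0$, then $\limsup_KK^{-1}\log\|\hat\w_K-\w^*\|<0$ almost surely.}
\end{corollary}
\begin{IEEEproof}
(a) We have $\E\phi_k(4^{1/\alpha}\tau)\ge3/4$, so Hoeffding's inequality gives $\Prob(\ell_K>4^{1/\alpha}\tau)\le e^{-K/8}$. On that event, use $\|\hat\w_K-\w^*\|\le2G/\mu$. Off it, use that \eqref{eq:path} is increasing in $\Lambda_K$.

(b) By Birkhoff's theorem, for every integer $b$ the average $K^{-1}\sum_{k\le K}\phi_k(b)$ converges almost surely to the conditional expectation of $\phi_1(b)$ given the invariant $\sigma$-field. This limit tends to $1$ as $b\to\infty$, so $\sup_K\ell_K<\infty$ almost surely. Conditionally on $(\bxi_k)$, apply \eqref{eq:path}, Markov's inequality, and the Borel--Cantelli lemma.
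\end{IEEEproof}

\section{Conclusion}
A rateless form of SFWFL improves the exponent $\alpha-1$ to $\alpha/2$ and tolerates arbitrary memory in the interference. A matching converse identifies \eqref{eq:U} as the minimax error.

The results concern rates, and we report no experiments. Our numerical constants are far too large for deployment, and the dependence on $\kappa$ and $\sigma$ has not been optimized. Unlike the algorithm of \cite{YCQ}, ours needs a shared seed and nonlinear processing at the UEs, including $\mathcal O(d^2)$ arithmetic per call. Reducing these costs and allowing memory in the fading are natural next steps.

\appendices
\section{Proof of Lemma~\ref{lem:agg}}\label{ap:agg}
(a) The call begins at a stopping time. Given the past, its inputs and its interference sequence are therefore fixed, and its bits, scramblers, and fading coefficients are fresh.

Let $\mathcal B$ be the event that $\sum_{i\le R}(2\chi_i-1)\phi_i(b_R)>qR/8$ for some $R\ge R_0$. The definition of $R_0$ implies $R_0\ge2^{14}/(q^3\varepsilon^2)$. By Hoeffding's inequality and $e^{-u}\le2/u^2$,
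\begin{equation}\label{eq:B}
\Prob(\mathcal B)\le\sum_{R\ge R_0}e^{-q^2R/128}\le\frac{256}{q^2}e^{-q^2R_0/128}\le\frac{\varepsilon^4}{32}.
\end{equation}
Both $\mathcal B$ and $R^*$ are functions of the bits $(\chi_i)$ alone. Condition on bits outside $\mathcal B$, and write $R=R^*$ and $b=b_R\ge2A$. By \eqref{eq:stop},
\begin{equation}\label{eq:active}
\sum_{i\le R:\,\chi_i=0}\phi_i(b)\ge qR/8 .
\end{equation}

Fix $j$. In a round with $\chi_i=0$, we have $Y_{i,j}=\bar x_j+Z_i+\xi_i'$, where
\[
Z_i=\frac1N\sum_n(h_{n,i}-1)x_{n,j},\qquad \xi_i'=(\bs P_i^{\mathsf T}\bxi_i)_j .
\]
All these variables are independent. We have $\E Z_i=0$ and $\E Z_i^2\le\sigma^2A^2/N$. The variable $\xi_i'$ is symmetric, and $\Prob(|\xi_i'|\le b)=\phi_i(b)$.

Let $0\le u\le2A$. The function $\tanh$ is odd and increasing, with derivative at least $1/15$ on $[-2,2]$. Hence
\[
\E\tanh\frac{\xi_i'-u}b=\E\Big[\tanh\frac{\xi_i'-u}b-\tanh\frac{\xi_i'}b\Big]\le-\frac{\phi_i(b)\,u}{15b}.
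\]
Since $|\tanh''|\le1$ and $\E Z_i=0$, adding $Z_i$ to $\xi_i'$ changes the left side by at most $\sigma^2A^2/(2Nb^2)$. Let $\Psi(u)$ be the left side of \eqref{eq:root} at $z=\bar x_j+u$. For $\varepsilon A/2\le u\le2A$, \eqref{eq:active} gives
\[
\E\Psi(u)\le-\frac{qRu}{120b}+\frac{R\sigma^2A^2}{2Nb^2}\le-\frac{qRu}{240b},
\]
because $120\sigma^2A^2/(qNb)\le\delta A/(2N)\le\varepsilon A/2$.

The function $\Psi$ is decreasing, so $\hat x_j>\bar x_j+u$ implies $\Psi(u)>0$. Also, $\Psi(u)$ is a sum of at most $R$ independent terms in $[-1,1]$. Hoeffding's inequality, and the same argument for the other side, give
\[
\Prob(|\hat x_j-\bar x_j|>u)\le2\exp\Big(-\frac{q^2Ru^2}{2\cdot240^2b^2}\Big)=2e^{-8u^2/(\varepsilon A)^2}.
\]
For $u>2A$ the probability is zero. The conditional fourth moment is therefore at most
\[
(\varepsilon A)^4\Big(\frac1{16}+\int_0^\infty8v^3e^{-8v^2}dv\Big)=\frac{(\varepsilon A)^4}8 .
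\]
By \eqref{eq:B}, the event $\mathcal B$ contributes at most $(2A)^4\varepsilon^4/32$. This proves (a).

(b) Let $R_1=\max\{R_0,(960\ell_K/(q\varepsilon A))^2\}$, so that $R_1+1\le C\Lambda_K/\varepsilon^2$. Let $R=\min\{R',R^*-1\}$. If $R<R_1$, the first $R$ rounds have credit at most $R_1$. Otherwise $b_R\ge\ell_K$ and the test in \eqref{eq:stop} failed at $R$, so these rounds have credit below $qR/4$. At most $D+1$ further rounds remain.

\section{Proof of Lemma~\ref{lem:epoch}}\label{ap:epoch}
Write $\bs a_t=\nabla f(\w_t)$ and $X_t=\lambda\|\w_t-\w^*\|$, so that $\|\bs a_t\|\le X_t$. The map $\w\mapsto\w-\nabla f(\w)/\lambda$ is $(1-1/\kappa)$-Lipschitz and fixes $\w^*\in\mathcal W$. Thus
\begin{equation}\label{eq:contract}
X_{t+1}\le(1-1/\kappa)X_t+\|\m_t-\bs a_t\|,\qquad X_0\le s_0 .
\end{equation}

\textit{Step 1: coarse epochs.} Condition on the past at the start of the epoch. Since $(u-a)_+\le u^2/(4a)$, clipping a sample at radius $\Gamma\sqrt B$ moves its mean by at most $\Gamma/(4\sqrt B)$. The centered clipped samples $\bs\zeta_i$ are independent and satisfy $\E\|\bs\zeta_i\|^2\le\Gamma^2$ and $\|\bs\zeta_i\|\le2\Gamma\sqrt B$. Expanding the fourth power,
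\[
\E\Big\|\sum_i\bs\zeta_i\Big\|^4\le\sum_i\E\|\bs\zeta_i\|^4+3\Big(\sum_i\E\|\bs\zeta_i\|^2\Big)^2\le7B^2\Gamma^4 .
\]
The projection $\Pi_\Gamma$ does not increase the distance to $\nabla f_n(\w_t)$. Hence $\|\bs v_n-\nabla f_n(\w_t)\|_{L^4}\le2\Gamma/\sqrt B\le2s_t$.

By Lemma~\ref{lem:agg}(a), each of the $2d$ averaged Kashin coefficients is recovered with $L^4$ error at most $C_0s_t/\sqrt d$. As $\|\bs V\|=1$, we get $\|\m_t-\bs a_t\|_{L^4}\le2(1+C_0)s_t$. Induction in \eqref{eq:contract} yields
\begin{equation}\label{eq:coarse}
\|X_t\|_{L^4}\le C_1s_t\quad(t\le t_1),\qquad C_1=4\kappa(1+C_0).
\end{equation}

\textit{Step 2: the statistics of a frame.} Condition on the past at the start of a frame of epoch $t$. The updates ensure $r\ge s_t$. Put $\bar{\bs v}=\frac1N\sum_n\bs v_n$ and
\[
\bs e=\bs a_t-\m,\qquad \x=\bs e/r,\qquad \x'=(\bar{\bs v}-\m)/r .
\]
The batch size gives $\|\x'-\x\|_{L^2}\le\delta$. By \eqref{eq:fold} and Lemma~\ref{lem:agg}(a), we have $z_j\equiv\langle\bs u_j,\x'\rangle+\eta_j$ modulo $2\pi$. Given the Gaussian vectors and the $\bs v_n$, each $\eta_j$ has second moment at most $\pi^2\delta^2$.

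For a standard Gaussian vector $\bs u$,
\begin{equation}\label{eq:gauss}
\E\cos\langle\bs u,\x\rangle=e^{-\|\x\|^2/2},\qquad \E[\bs u\sin\langle\bs u,\x\rangle]=\x e^{-\|\x\|^2/2}.
\end{equation}
Three errors separate $(Q,\bs S)$ from these values.
\begin{itemize}
\item Both functions in \eqref{eq:gauss} are $1$-Lipschitz, so replacing $\x$ by $\x'$ costs at most $\delta$ in $L^2$.
\item Averaging over $F$ Gaussian vectors costs at most $\sqrt{d/F}=\delta$.
\item The $\eta_j$ change $Q$ by at most $\pi\delta$ in $L^2$. They change $\bs S$ by at most $\|\bs U\|\,\|\bs\eta\|/F$, where $\bs U$ has rows $\bs u_j^{\mathsf T}$. We have $\E\|\bs U\|\le\sqrt F+\sqrt d$ \cite{DS}, and $\mathrm{Var}\|\bs U\|\le1$ by the Gaussian Poincar\'e inequality. So $\E\|\bs U\|^2\le5F$, and the change in $\bs S$ is at most $\sqrt5\pi\delta$ in $L^2$.
\end{itemize}
It follows that
\[
\|Q-e^{-\|\x\|^2/2}\|_{L^2}\le6\delta,\qquad \|\bs S-\x e^{-\|\x\|^2/2}\|_{L^2}\le10\delta .
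\]
Call the frame \textit{good} if both deviations are at most $1/25$. By Markov's inequality, it fails to be good with probability at most $625\cdot136\,\delta^2<10^{-4}$.

\textit{Step 3: a potential.} Let
\[
W=\max\{r,\ 4\|\bs e\|^2/r\},\qquad\text{so that}\quad\|\bs e\|\le W/2 .
\]
Let $W'$ be its value after \eqref{eq:zoom}, but before $s_t$ is added to the scale.
\begin{itemize}
\item Suppose the frame is good and $Q\ge1/2$. Then $e^{-\|\x\|^2/2}\ge0.46$, so $\|\x\|\le2$. Hence $\|\bs S/Q-\x\|\le2(1+2)/25<1/4$, and $\Pi_2$ preserves this bound. The new error is at most $r/4$, so $W'=r/2\le W/2$.
\item Suppose the frame is good and $Q<1/2$. Then $e^{-\|\x\|^2/2}<0.54$, so $\|\x\|>1$. Hence $W'=2\|\x\|^2r=W/2$.
\item In any frame, the second branch of \eqref{eq:zoom} gives $W'\le2W$. The first gives $W'\le8r(\|\x\|+2)^2\le50W$, because $\|\x\|+2\le\frac52\sqrt{W/r}$.
\end{itemize}
Thus the conditional mean of $W'^2$ is at most $(1/4+2500\cdot10^{-4})W^2=W^2/2$. Adding $s_t$ to the scale raises the potential by at most $s_t$.

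Let $W_t$ and $W_t^+$ be the potentials before and after the $J$ frames of epoch $t$. Minkowski's inequality and $2^{-J/2}\le1/(28\kappa)$ give
\begin{equation}\label{eq:Wplus}
\|W_t^+\|_{L^2}\le\frac{\|W_t\|_{L^2}}{28\kappa}+4s_t .
\end{equation}

\textit{Step 4: fine epochs.} At the end of epoch $t$, the gradient moves by $\|\bs a_{t+1}-\bs a_t\|\le\|\m_t\|$, and $r$ grows by $\|\m_t\|$. By the Cauchy--Schwarz inequality,
\[
\frac{(\|\bs e\|+\|\m_t\|)^2}{r+\|\m_t\|}\le\frac{\|\bs e\|^2}r+\|\m_t\| .
\]
Hence $W_{t+1}\le W_t^++4\|\m_t\|$. Using $\|\m_t-\bs a_t\|\le W_t^+/2$ and \eqref{eq:contract}, we obtain
\begin{equation}\label{eq:pair}
W_{t+1}\le3W_t^++4X_t,\qquad X_{t+1}\le(1-1/\kappa)X_t+W_t^+/2 .
\end{equation}

Let $C_2=C_1^2\ge8\kappa$. We claim that $\|X_t\|_{L^2}\le C_2s_t$ and $\|W_t\|_{L^2}\le14C_2s_t$ for all $t\ge t_1$. At $t=t_1$ this follows from \eqref{eq:coarse}, since $W_{t_1}\le s_{t_1}+4X_{t_1}^2/s_{t_1}$. If it holds at $t$, then \eqref{eq:Wplus} gives $\|W_t^+\|_{L^2}\le C_2s_t/\kappa$. By \eqref{eq:pair} and $\rho\ge1/2$,
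\[
\|X_{t+1}\|_{L^2}\le\rho C_2s_t=C_2s_{t+1},\qquad \|W_{t+1}\|_{L^2}\le7C_2s_t\le14C_2s_{t+1}.
\]
This proves the claim. The lemma follows from the claim, \eqref{eq:coarse}, and $s_t/\lambda=3(G/\mu)\rho^t$.

\section{Proof of Theorem~\ref{thm:path}}\label{ap:path}
Write $\Lambda=\Lambda_K$. The credits of rounds $1,\dots,K$ are independent, and their sum has mean at least $qK/2$. Let $\mathcal G$ be the event that this sum is at least $3qK/8$. Hoeffding's inequality gives $\Prob(\mathcal G^c)\le e^{-q^2K/32}$.

Each of the first $K$ rounds belongs to one of the epochs $0,\dots,T$, and is spent either on computing gradients or in a call. A coarse epoch $t$ has at most $2\rho^{-2t}$ computing rounds and two calls with $\varepsilon=\rho^t$. A fine epoch $t$ has at most $C(1+\nu^2\rho^{-2t}/(NMG^2))$ computing rounds and $J/\delta^2$ calls with $\varepsilon=\delta/N$.

Bound the credit of each computing round by $1$, and that of each call by Lemma~\ref{lem:agg}(b). The terms $qR'/4$ add up to at most $qK/4$. On $\mathcal G$, summing the geometric series therefore gives
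\begin{equation}\label{eq:budget}
\frac{qK}8\le C\Big[\Lambda\,\Phi(T)+(1+D)(T+1)+\frac{\nu^2\rho^{-2T}}{NMG^2}\Big],
\qquad
\Phi(t)=\begin{cases}\rho^{-2t},&t<t_1,\\ N^2(t-t_1+1),&t\ge t_1.\end{cases}
\end{equation}
So one of the three terms in the bracket is at least $cK$.
\begin{itemize}
\item Suppose it is the first term and $T<t_1$. Then $\rho^{2T}\le C\Lambda/K$. Moreover $K/(N^2\Lambda)\le C$, since $\rho^{-2T}<N^2$.
\item Suppose it is the first term and $T\ge t_1$. With $u=K/(N^2\Lambda)$,
\[
\rho^{2T}\le N^{-2}\rho^{2(T-t_1)}\le CN^{-2}e^{-2cu}\le\frac C{N^2u}e^{-cu}=\frac{C\Lambda}Ke^{-cu}.
\]
\item If it is the second term, then $\rho^{2T}\le Ce^{-cK/(1+D)}$.
\item If it is the third term, then $\rho^{2T}\le C\nu^2/(NMG^2K)$.
\end{itemize}
In every case, $\rho^{2T}\le\Delta$ on $\mathcal G$, where $\Delta$ is the deterministic quantity
\[
\Delta=C\Big[\frac\Lambda Ke^{-cK/(N^2\Lambda)}+e^{-cK/(1+D)}+\frac{\nu^2}{NMG^2K}\Big].
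\]
By Lemma~\ref{lem:epoch},
\[
\E\|\w_T-\w^*\|^2\le\sum_{t:\,\rho^{2t}\le\Delta}\E\|\w_t-\w^*\|^2+\frac{4G^2}{\mu^2}\Prob(\mathcal G^c)\le\frac{CG^2}{\mu^2}\big(\Delta+e^{-q^2K/32}\big).
\]
This proves \eqref{eq:path}. The conditional statement holds because the interference is independent of all other randomness.

\section{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}
If $\ell_K>u$, then fewer than $Kd/(2L)$ entries have magnitude at most $u$. In every sub-band, more than half of the entries then exceed $u$ in magnitude. By Markov's inequality, this has probability at most $2(\tau/u)^\alpha$ for one sub-band. The sub-bands are independent, so $\Prob(\ell_K>u)\le2^L(\tau/u)^\beta$. Therefore $X=\sqrt2\,\ell_K/(A\sqrt K)$ satisfies
\[
\Prob(X>x)\le C\min\{1,(\gamma/x)^\beta\}.
\]

Let $g(x)=\min\{1,x^pe^{-c/(Nx)^2}\}$, with $g(0)=0$. This function is nondecreasing, and $\sqrt{\Lambda_K/K}\le\max\{X,\sqrt{2/K}\}$. Combine Theorem~\ref{thm:path}, the bound $\|\hat\w_K-\w^*\|\le2G/\mu$, and conditional Jensen's inequality to get
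\[
\E\|\hat\w_K-\w^*\|^p\le C\Big(\frac\nu{\mu\sqrt{NMK}}\Big)^p+C\Big(\frac G\mu\Big)^p\Big[\E g(X)+g(\sqrt{2/K})+e^{-cK/(1+D)}\Big].
\]
Splitting the range of $X$ dyadically,
\[
\E g(X)\le C\sum_{i\ge0}2^{-ip}e^{-c4^i/N^2}\min\{1,(2^i\gamma)^\beta\}.
\]
The terms with $2^i\le N_K$ add up to at most $\gamma^\beta\sum_{2^i\le N_K}2^{i(\beta-p)}\le C\gamma^\beta H$. If $N_K=1/\gamma$, the other terms add up to at most $CN_K^{-p}=C\gamma^\beta N_K^{\beta-p}$. If $N_K=N$, they add up to at most
\[
\gamma^\beta\sum_{2^i>N}2^{i(\beta-p)}e^{-c4^i/N^2}\le C\gamma^\beta N^{\beta-p}.
\]
Since $N_K^{\beta-p}\le H$ in all three cases, \eqref{eq:upper} follows.

Now let $\tau\ge A$, so that $K^{-1/2}\le\gamma$. Then $e^{-cK/(1+D)}\le C'K^{-\beta/2}\le C'\gamma^\beta$. Moreover,
\[
K^{-p/2}e^{-cK/N^2}\le\gamma^pe^{-c/(N\gamma)^2}\le C\gamma^\beta N_K^{\beta-p}.
\]
The last step is immediate if $N_K=1/\gamma$. Otherwise it follows from $e^{-c/u^2}\le Cu^{\beta-p}$ for $u=N\gamma\le1$.

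\section{Proof of Lemma~\ref{lem:prior}}\label{ap:prior}
Translate so that $\w_0=\bs 0$. For each $i\ge0$ with $2^i\le N/2$, form a group of $2^i$ UEs. The sizes add up to at most $N-1$, so the groups can be chosen disjoint and without UE $N$. Draw independent vectors $\bs\theta_i$ uniformly from the centered ball of radius $G/\mu$. The UEs of group $i$ hold $\frac\mu2\|\w-\bs\theta_i\|^2$, and all other UEs hold $\frac\mu2\|\w\|^2$. These losses are admissible, and $\w^*=\sum_i2^i\bs\theta_i/N$.

Given $x$, let $i$ be the least nonnegative integer with $2^i\ge Nx$. Then $2^i\le N/2$ and $x\le2^i/N\le8x$. Let $\mathcal R$ consist of the seed, all private randomness, the fading, and the vectors $\bs\theta_{i'}$ with $i'\ne i$. It is independent of $\bs\theta_i$.

The signals of the UEs outside group $i$ are functions of $\mathcal R$ and the earlier broadcasts. Put $v=8xA\sqrt{K(1+\sigma^2)}$. In each round, compare the conditional law of $\bs y_k$ with the Gaussian law that it would have if group $i$ were silent. The chain rule gives
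\[
I(\bs\theta_i;\mathcal R,\bs y_1,\dots,\bs y_K)\le\sum_{k\le K}\frac1{2v^2}\,\E\Big\|\frac1N\sum_{n\in\text{group }i}h_{n,k}\x_{n,k}\Big\|^2\le\frac{K4^idA^2(1+\sigma^2)}{2N^2v^2}\le\frac d2 .
\]

The model $\hat\w_K^N$ is a function of $(\mathcal R,\bs y_1,\dots,\bs y_K)$, and so is
\[
\hat{\bs\theta}=2^{-i}\Big(N\hat\w^N_K-\sum_{i'\ne i}2^{i'}\bs\theta_{i'}\Big).
\]
Let $P$ be the probability that $\|\hat{\bs\theta}-\bs\theta_i\|\le G/(8\mu)$. If $\hat{\bs\theta}$ and $\bs\theta_i$ were independent, this event would have probability at most $8^{-d}$. The data processing inequality thus gives $Pd\log8-\log2\le d/2\le d\log2$, so $P\le2/3$. Finally,
\[
\|\hat\w_K^N-\w^*\|=\frac{2^i}N\|\hat{\bs\theta}-\bs\theta_i\|\ge x\|\hat{\bs\theta}-\bs\theta_i\|,
\]
which proves the lemma.

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
It suffices to bound $\mathcal E_p(K)$ from below by a multiple of each term in \eqref{eq:U}.

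\textit{The channel term.} Let $V_1,\dots,V_L$ be independent positive stable variables with $\E e^{-sV_l}=e^{-s^{\alpha/2}}$. Let the $Z_{k,j}$ be i.i.d.\ standard Gaussians, independent of the $V_l$. For $j$ in sub-band $l$, put
\[
\xi_{k,j}=\tau'\sqrt{V_l}\,Z_{k,j}.
\]
This process is stationary, and its sub-bands are independent. Each entry has characteristic function $\exp(-|\tau'\omega/\sqrt2|^\alpha)$, so it is symmetric $\alpha$-stable.

As $u\to\infty$, both $u^\alpha\Prob(\sqrt{V_l}>u)$ and $u^\alpha\Prob(\sqrt{V_l}|Z_{k,j}|>u)$ have finite positive limits \cite[Property~1.2.15]{ST}. We can therefore choose $\tau'/\tau$, depending only on $\alpha$, so that \eqref{eq:tail} holds. We also have
\begin{equation}\label{eq:allbad}
\Prob\big(\min_l\tau'\sqrt{V_l}\ge v\big)\ge c\min\{1,(\tau/v)^\beta\}\qquad(v>0).
\end{equation}

Draw the losses from the prior of Lemma~\ref{lem:prior}, which does not depend on $x$. Let $x\in[1/(8N_K),1/4]$, so that $x\ge1/(8N)$ and $x\ge\gamma/8$. Apply the lemma conditionally on $V_1,\dots,V_L$, and use \eqref{eq:allbad} with $v=8xA\sqrt{K(1+\sigma^2)}$. This gives
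\[
\Prob\Big(\|\hat\w^N_K-\w^*\|>\frac{xG}{8\mu}\Big)\ge c\,(\gamma/x)^\beta .
\]
Integrating over $x$,
\[
\E\|\hat\w^N_K-\w^*\|^p\ge c\Big(\frac G\mu\Big)^p\gamma^\beta\int_{1/(8N_K)}^{1/4}x^{p-\beta-1}dx\ge c\Big(\frac G\mu\Big)^p\gamma^\beta H .
\]
For the last step, restrict the integral to $[1/8,1/4]$ if $p>\beta$, and to $[1/(8N_K),1/(4N_K)]$ if $p<\beta$. If $p=\beta$, it equals $\log(2N_K)$. The supremum over losses is at least this average over the prior.

\textit{The sampling term.} This is the usual two-point argument, and it works for any interference. Assume $\nu>0$, and let $a=\nu/(2\mu\sqrt{NMK})\le G/\mu$. Fix a unit vector $\bs e$. Give all UEs the loss $\frac\mu2\|\w-\vartheta\bs e\|^2$, where $\vartheta\in\{-a,a\}$, with $\mathcal N(0,\nu^2)$ gradient noise along $\bs e$.

At most $NMK$ gradients are drawn. The Kullback--Leibler divergence between the two laws of all observations is therefore at most $NMK(2\mu a)^2/(2\nu^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the two values of $\vartheta$, the error is then at least $a$ with probability at least $1/4$. Hence $\mathcal E_p(K)\ge a^p/4$.

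\end{document}
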